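# THE PRICE OF DESCENT IN THE STEEPEST DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** – We prove lower bounds for the steepest descent method with arbitrary line searches. The objectives are convex with Lipschitz gradient, and the bounds concern the worst case over all dimensions. If the objective never increases along the iterates, then no choice of stepsizes, even one made with full knowledge of the objective, guarantees an error of order smaller than $N^{-4/3}$ after $N$ iterations. With condition number $\kappa$, order $\kappa^{3/4}$ iterations may be needed to reduce the error by a fixed factor. If the stepsizes are nonnegative and merely keep the iterates in the initial level set, the exponents are $3/2$ and $2/3$. If the objective never increases and the stepsizes depend continuously on the problem, the lower bound rises to $N^{-9/8}$. This last case includes the proximal regularization of Iusem and Svaiter with any prescribed positive parameters. That method is therefore slower in the worst case, by a power of $N$, than known stepsize schedules which use no line search.

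**Résumé.** – Nous minorons l'erreur de la méthode du gradient après $N$ itérations, dans le pire des cas et en dimension arbitraire, pour les fonctions convexes à gradient lipschitzien. La minoration est d'ordre $N^{-4/3}$ pour toute recherche linéaire monotone, et d'ordre $N^{-9/8}$ si de plus les pas dépendent continûment du problème.

## 1. INTRODUCTION

The steepest descent method for minimizing $f:\mathbf R^n\to\mathbf R$ is the iteration

$$x^{k+1}=x^k-\alpha_k\nabla f(x^k),\qquad \alpha_k\ge 0. \tag{1}$$

With exact line searches, consecutive gradients are orthogonal and convergence can be very slow [1, 3]. Iusem and Svaiter [7] proposed the regularized search

$$\alpha_k=\operatorname*{argmin}_{\alpha\ge0}\big\{f(x^k-\alpha\nabla f(x^k))+\alpha^2\lambda_k\|\nabla f(x^k)\|^2\big\},\qquad \lambda_k>0. \tag{2}$$

For $\lambda_k$ between two positive constants, they proved that the whole sequence converges whenever $f$ is pseudo-convex and has a minimizer. Their steps satisfy

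$$\langle\nabla f(x^{k+1}),\nabla f(x^k)\rangle=2\alpha_k\lambda_k\|\nabla f(x^k)\|^2, \tag{3}$$

so that $\lambda_k$ governs the angle between consecutive gradients. They ended by suggesting that this freedom might affect the performance of the method.

How much speed can such freedom give? For convex $f$, (3) shows that every positive step which stops short of the minimum on the halfline is produced by some $\lambda_k$. The question thus concerns line searches in general. Like the exact, Armijo, Goldstein and Wolfe searches, (2) enforces

$$f(x^{k+1})\le f(x^k)\quad\text{for all }k. \tag{4}$$

Nonmonotone searches [6], including the globalized Barzilai–Borwein method [13], still enforce

$$f(x^k)\le f(x^0)\quad\text{for all }k. \tag{5}$$

Call $f$ *admissible* if it is convex, attains its minimum $f^*$, and has a 1-Lipschitz gradient. Other Lipschitz constants reduce to this one by scaling. We measure the error $f(x^N)-f^*$ relative to $\|x^0-x^*\|^2$, where $x^*$ is a minimizer.

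The optimal order for first order methods is $N^{-2}$, and $\sqrt\kappa$ iterations are needed per digit when the condition number is $\kappa$ [11, 12]. On quadratic functions, (1) attains the latter rate with Chebyshev stepsizes [16]. On all admissible functions, the silver stepsizes of Altschuler and Parrilo [2] and their refinements [5] give the order $N^{-p}$, where

$$p=\log_2(1+\sqrt2)=1.2715\ldots$$

These stepsizes are fixed in advance and need not satisfy (4). Following a first lower bound by Ma and Chen [9], the exponent $p$ was shown to be optimal among predetermined stepsizes [8, 15].

Those lower bounds build the function after the stepsizes are known, so they do not apply to a line search. Indeed, adaptive stepsizes can beat $p$ [4]. As far as we know, the only bound available for all line searches is the general one, $N^{-2}$.

In this paper we prove three lower bounds for the worst-case error over admissible functions, with $N$ large and the dimension allowed to depend on $N$:

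- (a) order $N^{-4/3}$ for all stepsizes which satisfy (4);
- (b) order $N^{-3/2}$ for all stepsizes which satisfy (5);
- (c) order $N^{-9/8}$ for every rule which satisfies (4) and depends continuously on $(f,x^0)$.

In each of (a) and (b), a single explicit, separable, strongly convex function serves for all stepsize sequences of length $N$. Hence adaptivity, randomization and unlimited computation are of no help. Statement (c) covers (2) with any prescribed $\lambda_k$, and with any continuous feedback rule for $\lambda_k$. Since $9/8<p$, none of these rules can match the silver stepsizes.

The mechanism can be seen in one variable. Let $\mu=1/\kappa$ and consider $\frac\mu2y^2+\frac14(\theta-y)_+^2$, a gentle slope with a wall at $\theta$. A step $\alpha$ from $y\approx1$ moves the point by about $\mu\alpha$ and gains about $\mu^2\alpha$. Now take many such variables, with evenly spread walls. A fraction $\mu\alpha$ of them run into their walls, and each of these loses about $(\mu\alpha)^2$. So (4) forbids steps much longer than $\sqrt\kappa$.

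A quadratic term then keeps the *average* step below a multiple of $\kappa^{1/4}$. Since the stepsizes must add up to order $\kappa$, order $\kappa^{3/4}$ of them are needed. Section 2 makes this precise.

For (c) we add functions which grow very large along any sequence of stepsizes that advances too quickly, and we apply Brouwer's theorem. Two ideas used in these functions come from the work on predetermined stepsizes. Passing to a new coordinate at each long step, by means of a smoothed support function, follows [9]. Turning the gradient along a circular arc between long steps follows [15]. We prove the versions that we need.

## 2. A LOWER BOUND FOR ALL LINE SEARCHES

From now on $\kappa$ is larger than a suitable absolute constant, $\mu=1/\kappa$, and $J$ is an even integer with $4\kappa^2\le J\le5\kappa^2$. Let $H$ be either $50\kappa^{1/2}$ or $50\kappa^{2/3}$, and let $a=2/H$, so that $\mu\le a\le 1/9$. Put $\theta_j=j/J$ and $\nu_j=a+(1-a)\theta_j$. For $x=(y,w)\in\mathbf R^J\times\mathbf R^J$ define

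$$F(x)=\sum_{j=1}^J\Big[\frac\mu2y_j^2+\frac14(\theta_j-y_j)_+^2\Big]+\frac12\sum_{j=1}^J\nu_jw_j^2. \tag{6}$$

We call $\frac14(\theta_j-y_j)_+^2$ a *penalty*. The function $F$ is admissible, nonnegative and $\mu$-strongly convex. Its minimizer $x^*$ has $y_j^*=\theta_j/(1+2\mu)$ and $w^*=0$. We start at $y_j^0=1$, $w_j^0=\sqrt\mu$, so that

$$F(x^0)\le\mu J,\qquad \|x^0-x^*\|^2\le2J. \tag{7}$$

In this section $\{x^k\}$ is generated by (1) applied to $F$, with arbitrary nonnegative stepsizes, and $t_k=\sum_{i<k}\alpha_i$.

**PROPOSITION 1:** *Suppose that $t_k\le\kappa/4$, and let $\pi_k=\prod_{i<k}(1-\mu\alpha_i)$. Then*

(i) *$3/4\le\pi_k\le1$, and $y_j^k=\pi_k$ whenever $\theta_j\le\pi_k$,*

(ii) *$F(x^k)-F^*\ge\mu J/13$.*

*Proof:* (i) We have $1=\pi_0\ge\dots\ge\pi_k\ge1-\mu t_k\ge3/4$. If $\theta_j\le\pi_k$ and $y_j^i=\pi_i$ for some $i<k$, then the corresponding partial derivative is $\mu\pi_i$. Thus $y_j^{i+1}=\pi_{i+1}$, and the claim follows by induction.

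(ii) For $j\le J/2$, the $j$-th bracket in (6) is at least $9\mu/32$ at $x^k$, and it equals $\mu/8$ at $y_j=1/2$. Since $F$ is separable, $F(x^k)-F^*\ge5\mu J/64\ge\mu J/13$. ∎

We show next that a long step increases $F$, whatever the earlier steps have done to the variables which already met their walls.

**PROPOSITION 2:** *Suppose that $t_k\le\kappa/4$, $F(x^k)\le2\mu J$ and $\alpha_k\ge H$. Then*

(i) *$F(x^{k+1})\ge F(x^k)+1$,*

(ii) *if $H=50\kappa^{2/3}$, then $F(x^{k+1})>2\mu J$.*

*Proof:* Write $\alpha=\alpha_k$, $d=\mu\alpha\pi_k$ and $d_0=3\mu H/4$. Then $d_0\le d$ and $4/J\le d_0\le1$. At least $Jd_0/4$ indices satisfy $\pi_k-d_0/2\le\theta_j\le\pi_k$. Each of the corresponding variables moves from $\pi_k$ to $\pi_k-d$, and its penalty rises from $0$ to at least $d^2/16$. The sum $\Pi$ of these new penalties satisfies

$$\Pi\ge\frac{Jd_0d^2}{64}\ge\frac{27}{4096}J\mu^3H\alpha^2. \tag{8}$$

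This gives (ii), because there $\mu^2H^3=50^3$. For both values of $H$ we have $\mu H^2\ge2500$, so (8) also gives $\Pi\ge16J\mu^2\alpha$.

We now bound all possible decreases. Write $y_j=y_j^k$ and $r_j=\theta_j-y_j$.

If $r_j\le0$, the penalty at $x^k$ is zero, and the term $\mu y_j^2/2$ decreases by at most $\mu^2\alpha y_j^2$. The hypothesis on $F(x^k)$ gives $\sum y_j^2\le4J$. So these decreases total at most $4J\mu^2\alpha$.

If $0<r_j\le4\mu$, then $|y_j|\le1$, and the partial derivative $\mu y_j-r_j/2$ has absolute value at most $3\mu$. By convexity, the $j$-th bracket decreases by at most $9\mu^2\alpha$.

If $r_j>4\mu$, the partial derivative is at most $-r_j/4$. Thus $y_j$ increases by some $D\ge\alpha r_j/4\ge4r_j$. Since $y_j\ge-r_j$, the term $\mu y_j^2/2$ increases by

$$\frac\mu2D(2y_j+D)\ge\frac{\mu D^2}4\ge\frac{\mu\alpha^2r_j^2}{64}\ge\frac{r_j^2}4 .$$

This is at least the old penalty, so the bracket does not decrease.

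Finally, no $|w_j|$ decreases, because $\alpha\nu_j\ge2$. Altogether,

$$F(x^{k+1})-F(x^k)\ge(16-4-9)J\mu^2\alpha\ge1. \qquad\blacksquare$$

We recall two classical facts [14]. Let $Q$ be a polynomial of degree at most $d$ with $|Q|\le M$ on $[a,b]$. Markov's inequality says that $|Q'|\le2d^2M/(b-a)$ on $[a,b]$. Chebyshev's inequality says that

$$|Q(t)|\le M\,T_d\Big(\frac{a+b-2t}{b-a}\Big)\quad\text{for }t<a,$$

where $T_d(\cosh u)=\cosh du$.

**PROPOSITION 3:** *Suppose that $N\le\kappa$, that $F(x^N)\le2\mu J$, and that $\alpha_i\le H$ for $i<N$. Let $1/2\le\sigma\le H/36$, and let $I\subset\{0,\dots,N-1\}$ contain every $i<N$ with $\alpha_i>\sigma$. Then*

$$\frac1H\sum_{i\in I}\alpha_i\le2\log\kappa+\frac1\sigma\sum_{i<N,\ i\notin I}\alpha_i+6|I|\sqrt{\sigma/H}. \tag{9}$$

*Proof:* Let $P(t)=\prod_{i<N}(1-\alpha_it)$. Since $w_j^N=\sqrt\mu\,P(\nu_j)$, the bound on $F(x^N)$ gives $P(\nu_j)^2\le4J/a\le20\kappa^3$.

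Let $M=\max_{[a,1]}|P|$. Every point of $[a,1]$ is within $(1-a)/J$ of some $\nu_j$. By Markov's inequality, $M\le(20\kappa^3)^{1/2}+2N^2M/J$. Since $2N^2/J\le1/2$, we get $M\le\kappa^2$.

Put $b=1/(2\sigma)\le1$ and $Q(t)=\prod_{i\in I}(1-\alpha_it)$. For $i\notin I$ and $0\le t\le b$ we have $\alpha_it\le1/2$, and so $1-\alpha_it\ge e^{-2\alpha_it}\ge e^{-\alpha_i/\sigma}$. Therefore

$$\max_{[a,b]}|Q|\le\kappa^2\exp\Big(\frac1\sigma\sum_{i\notin I}\alpha_i\Big).$$

Since $a/b=4\sigma/H\le1/9$,

$$\frac{3a+b}{b-a}\le1+\frac{9a}{2b}\le\cosh\big(6\sqrt{\sigma/H}\big).$$

By Chebyshev's inequality, $\log Q(-a)$ is at most the right side of (9). On the other hand, $1+2s\ge e^s$ on $[0,1]$. Hence $\log Q(-a)=\sum_{i\in I}\log(1+2\alpha_i/H)$ is at least the left side. ∎

We can now prove statements (a) and (b).

**THEOREM 1:** *For every sufficiently large $\kappa$ there are a separable admissible function $f$ on $\mathbf R^n$, with $n\le10\kappa^2$ and strong convexity modulus $1/\kappa$, and a point $x^0\ne x^*$, with the following property. Every sequence (1) which satisfies (4) has*

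$$f(x^N)-f^*\ge\max\Big\{\frac{f(x^0)-f^*}{13},\ \frac{\|x^0-x^*\|^2}{26\kappa}\Big\} \tag{10}$$

*for all $N\le\kappa^{3/4}/300$. The same holds, for another such function, with (5) in place of (4) and $\kappa^{2/3}$ in place of $\kappa^{3/4}$.*

*Proof:* Take $f=F$, with $H=50\kappa^{1/2}$ in the first case and $H=50\kappa^{2/3}$ in the second. In both cases $N<\kappa/(40\sqrt H)$, and $F(x^k)\le\mu J$ for all $k$. By (7) and Proposition 1, it suffices to prove that $t_N\le\kappa/4$.

Otherwise, let $N'\le N$ be the first index with $t_{N'}>\kappa/4$. Proposition 2 gives $\alpha_k<H$ for all $k<N'$. Apply Proposition 3 to the first $N'$ steps, with $\sigma=1/2$ and all indices in $I$:

$$\frac\kappa{4H}\le2\log\kappa+\frac{5N'}{\sqrt H}.$$

For large $\kappa$ we have $2\log\kappa\le\kappa/(8H)$. Hence $N'\ge\kappa/(40\sqrt H)$, a contradiction. ∎

Taking $\kappa=(300N)^{4/3}$ in (10) gives (a), and taking $\kappa=(300N)^{3/2}$ gives (b).

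## 3. CONTINUOUS LINE SEARCHES

**DEFINITION 1:** A *descent rule* with horizon $N$ assigns to each admissible $f$ and each $x^0$ stepsizes $\alpha_0,\dots,\alpha_{N-1}\ge0$ for which (4) holds. The rule is *continuous* if, in each fixed dimension, this assignment is continuous at every pair $(f,x^0)$ whose gradients $\nabla f(x^0),\dots,\nabla f(x^{N-1})$ are nonzero. Functions are given the topology of uniform convergence on bounded sets.

For admissible functions, this convergence implies the same convergence of the gradients. A rule may depend on $N$ and may use all of $f$.

**PROPOSITION 4:** *Let each $\lambda_k$ be a positive continuous function of the data $x^i$, $f(x^i)$, $\nabla f(x^i)$, $i\le k$. In particular, $\{\lambda_k\}$ may be any prescribed positive sequence. Then (2) is a continuous descent rule.*

*Proof:* Comparison with $\alpha=0$ in (2) gives (4). If $\nabla f(x^k)\neq0$, the left side of (3) is nonincreasing in $\alpha_k$ and the right side is strictly increasing. So (3) has a unique solution, and it lies in $[0,1/(2\lambda_k)]$.

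Consider a convergent sequence of problems whose $k$-th iterates and earlier data converge. Their stepsizes $\alpha_k$ are bounded, and every cluster point solves the limiting equation (3). Hence they converge, and the result follows by induction on $k$. ∎

For a compact convex set $C$ containing $0$, let

$$\varphi_C(u)=\max_{g\in C}\big\{\langle g,u\rangle-\tfrac12\|g\|^2\big\}.$$

The gradient of $\varphi_C$ is the orthogonal projection onto $C$. Thus $\varphi_C$ is admissible, and $0\le\varphi_C(u)\le\|u\|^2/2$. For $g\in C$, we have $\nabla\varphi_C(u)=g$ if and only if $z=u-g$ satisfies

$$\langle g,z\rangle\ge\langle g',z\rangle\quad\text{for all }g'\in C. \tag{11}$$

We shall choose $C$ so that given stepsizes produce a very large iterate. We begin with a planar construction in which the gradient turns through about a right angle and keeps almost the same length.

**PROPOSITION 5:** *For each $\varepsilon\in(0,1/10]$ there is $s(\varepsilon)>0$ with the following property. Let $h_0,\dots,h_{l-1}\ge0$ have sum $s\ge s(\varepsilon)$. Then there are an orthonormal basis $e,e'$ of $\mathbf R^2$ and vectors $u^j,g^j$ $(0\le j\le l)$ with $u^{j+1}=u^j-h_jg^j$ such that, with $z^j=u^j-g^j$ and for all $i,j$,*

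(i) *$u^0=\|u^0\|e$ and $u^l=g^l=-\|g^l\|e'$,*

(ii) *$\|g^j\|$ and $\|u^0\|/(s+1)$ lie in $[1-\varepsilon,1+\varepsilon]$,*

(iii) *$\langle g^j,z^j\rangle\ge\langle g^i,z^j\rangle$ and $\langle g^j,z^j\rangle\ge(1-\varepsilon)\|z^j\|$,*

(iv) *$\langle g^j,e\rangle\ge0$, $\ \langle g^j,e'\rangle\le\varepsilon\|g^j\|$, $\ \langle z^j,e\rangle\ge-\varepsilon\|z^j\|$ and $\langle z^j,e'\rangle\le0$.*

*Proof:* Let $c=(\varepsilon,0)$ and $\phi\in[\pi/2,3\pi/4]$. Put $d^l=(\cos\phi,\sin\phi)$ and define, going backwards,

$$d^j=(d^{j+1}+h_jc)\Big(1+\frac{h_j}{\|d^{j+1}+h_jc\|}\Big).$$

All $d^j$ lie in the open upper halfplane. Set $u^j=c+d^j$ and $g^j=c+d^j/\|d^j\|$. Then $u^{j+1}=u^j-h_jg^j$, $u^l=g^l$, and

$$(1-\varepsilon)h_j\le\|d^j\|-\|d^{j+1}\|\le(1+\varepsilon)h_j. \tag{12}$$

This gives (ii). It also shows that $z^j=(\|d^j\|-1)d^j/\|d^j\|$ is a nonnegative multiple of $d^j$, which gives (iii).

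Let $\phi_j\in(0,\pi)$ be the argument of $d^j$. The recursion gives $\cot\phi_j\ge\cot\phi_{j+1}+\varepsilon h_j/\|d^{j+1}\|$. Thus $\phi_0\le\dots\le\phi_l$, and by (12),

$$\cot\phi_0\ge-1+\frac\varepsilon2\sum_{j<l}\frac{\|d^j\|-\|d^{j+1}\|}{\|d^{j+1}\|}\ge-1+\frac\varepsilon2\log\Big(1+\frac s2\Big).$$

Choose $s(\varepsilon)$ so that this forces $\phi_0\le\varepsilon$. The argument $\psi$ of $u^0$ then satisfies $0<\psi\le\phi_0\le\varepsilon$.

The argument of $g^j$ is positive and lies in $[\phi_j-\arcsin\varepsilon,\phi_j]$. It is nondecreasing in $j$, because the unit circle centered at $c$ surrounds the origin.

The continuous function $\phi\mapsto\arg g^l-\psi$ is therefore below $\pi/2$ at $\phi=\pi/2$ and above $\pi/2$ at $\phi=3\pi/4$. Choose $\phi$ where it equals $\pi/2$, and define $e,e'$ by (i). Measured from $e$, the angles of the $g^j$ lie in $[-\varepsilon,\pi/2]$, and those of the $d^j$ lie in $[0,\pi/2+\arcsin\varepsilon]$. This proves (iv). ∎

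We now join such pieces. Let $v=(v_0,\dots,v_{N-1})$ be nonnegative stepsizes. Mark indices $k_1<\dots<k_m$, with $m\ge2$, and put $k_0=-1$. The $i$-th *stage* consists of the indices $k_{i-1}<k\le k_i$. Let

$$b_i=v_{k_i},\qquad s_i=\sum_{k_{i-1}<k<k_i}v_k,\qquad D_i=s_i+b_i.$$

Fix $\eta=10^{-3}$. Given $K\ge1$ and $\tau>0$, call $i$ *regular* if $1<i<m$ and $D_i,D_{i+1}\le K\tau$. Put

$$M_i=s_i+2\eta\tau,\qquad
\Gamma_i=\begin{cases}(1-\eta)b_i/M_i&\text{if $i$ is regular,}\\ \eta\tau/(2M_i)&\text{otherwise.}\end{cases} \tag{13}$$

**PROPOSITION 6:** *For each $K\ge1$ there is $\tau_0(K)\ge2/\eta$ with the following property. If $b_i\ge\tau\ge\tau_0(K)$ for all $i$, then there are a compact convex set $C\subset\mathbf R^N$ containing $0$ and a unit vector $u^0$ such that the iterates $u^{k+1}=u^k-v_k\nabla\varphi_C(u^k)$ satisfy*

(i) *$\varphi_C(u^k)\le1/2$ for $k\le k_1$, and $u^k=0$ for $k>k_m$,*

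(ii) *$\varphi_C(u^{k_{m-1}+1})\ge(\Gamma_1\cdots\Gamma_{m-1})^2/(2D_m)$.*

*Proof:* Take $\varepsilon=\eta/(8K)$ and $\tau_0=2K^2(s(\varepsilon)+1)/\eta^3$. Write $S_i=s_i+1$ and $B_i=b_i-1$. Then $D_i=S_i+B_i$, $S_i\le M_i$ and $B_i\ge(1-\eta/2)b_i\ge\tau/2$.

Call stage $i$ *curved* if $i$ is regular and $s_i\ge s(\varepsilon)$, and *straight* otherwise. Put $\ell_i=S_i/2$ for a curved stage and $\ell_i=D_i$ for a straight one. Let $\chi_i=\min\{1,\ell_i/(\eta\tau)\}$, which equals $1$ for straight stages.

We first prescribe the iterates and their gradients. Let $e_1,\dots,e_m$ be orthonormal. Stage $i$ will lead from $\rho_ie_i$ to $\rho_{i+1}e_{i+1}$, where $\rho_1=1$ and $\rho_{m+1}=0$. Terms containing $\rho_{m+1}$ are read as zero.

For a curved stage, apply Proposition 5 to its unmarked steps, with $e=e_i$ and $e'=e_{i+1}$, and scale all vectors so that the first point is $\rho_ie_i$. By parts (i) and (ii) of that proposition, the marked step lands at a point $\rho_{i+1}e_{i+1}$ with

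$$\frac{\rho_{i+1}}{\rho_i}\ge\frac{(1-\varepsilon)B_i}{(1+\varepsilon)S_i}\ge\frac{(1-\eta)b_i}{S_i}. \tag{14}$$

The gradients of this stage have norm at most $2\rho_i/S_i$ and at most $2\rho_{i+1}/B_i$.

For a straight stage, use the constant gradient $g=(\rho_ie_i-\rho_{i+1}e_{i+1})/D_i$, where for $i<m$

$$\rho_{i+1}^2=\rho_i^2\,\frac{\eta\tau\chi_{i+1}B_i}{4S_iD_i}. \tag{15}$$

In both cases, every gradient $g$ of stage $i$ satisfies

$$0\le\langle g,e_i\rangle\le\frac{\rho_i}{\ell_i},\qquad
-\frac{4\rho_{i+1}}\tau\le\langle g,e_{i+1}\rangle\le\frac{4\varepsilon\rho_{i+1}}\tau. \tag{16}$$

For a straight stage, moreover, $\langle g,e_{i+1}\rangle\le0$.

Let $C$ be the convex hull of $0$ and all prescribed gradients. We check (11) at a point $u$ of stage $i$, with prescribed gradient $g$ and $z=u-g$. Gradients of nonadjacent stages are orthogonal to $z$. So it suffices to show that $\langle g,z\rangle\ge0$ and to consider $g'$ from stages $i-1$, $i$ and $i+1$.

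Suppose that stage $i$ is curved. Proposition 5 (iii) deals with its own gradients and gives $\langle g,z\rangle\ge\rho_i\|z\|/(2S_i)$. By (16) and Proposition 5 (iv), gradients of stage $i+1$ give $\langle g',z\rangle\le0$, and those of stage $i-1$ give

$$\langle g',z\rangle\le\frac{4\varepsilon\rho_i\|z\|}\tau\le\frac{\rho_i\|z\|}{2K\tau}\le\frac{\rho_i\|z\|}{2S_i}.$$

Suppose that stage $i$ is straight. Then

$$z=(1-\zeta)\rho_ie_i+\zeta\rho_{i+1}e_{i+1},\qquad 0<\zeta\le S_i/D_i,$$

so that $\zeta B_i\le(1-\zeta)S_i$. For $i<m$ we have $\eta\tau\chi_{i+1}(1/D_i+1/\ell_{i+1})\le2$. Hence (15) yields

$$\langle g,z\rangle=\frac{(1-\zeta)\rho_i^2-\zeta\rho_{i+1}^2}{D_i}\ge\frac{(1-\zeta)\rho_i^2}{2D_i}+\frac{\zeta\rho_{i+1}^2}{\ell_{i+1}}, \tag{17}$$

and this is trivially true for $i=m$.

By (16), the last term of (17) bounds $\langle g',z\rangle$ for gradients of stage $i+1$. If stage $i-1$ is straight, its gradient gives $\langle g',z\rangle\le0$. If it is curved, then $D_i\le K\tau$, and its gradients give

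$$\langle g',z\rangle\le\frac{4\varepsilon(1-\zeta)\rho_i^2}\tau\le\frac{(1-\zeta)\rho_i^2}{2D_i}.$$

This proves (11), so the prescribed points are the true iterates.

The first stage is straight, and $\varphi_C(u^k)=\langle g,u^k\rangle-\|g\|^2/2$ is nonincreasing for $k\le k_1$. Since $\varphi_C(u^0)\le1/2$ and the last stage ends at $0$, we get (i). At the start of the last stage,

$$\varphi_C(\rho_me_m)=\frac{\rho_m^2}{D_m}-\frac{\rho_m^2}{2D_m^2}\ge\frac{\rho_m^2}{2D_m}.$$

Since $\chi_1=\chi_m=1$, we have $\rho_m=\prod_{i<m}\gamma_i$, where $\gamma_i=(\rho_{i+1}/\rho_i)\sqrt{\chi_i/\chi_{i+1}}$. It remains to show that $\gamma_i\ge\Gamma_i$.

For a curved stage this follows from (14), because $\sqrt{\chi_i}/S_i\ge1/\max\{S_i,2\eta\tau\}\ge1/M_i$.

For a straight stage, $\gamma_i^2=\eta\tau B_i/(4S_iD_i)$. We have

$$D_i/B_i\le1+2M_i/\tau\le M_i/(\eta\tau),$$

so $\gamma_i\ge\eta\tau/(2M_i)$. If such a stage is regular, then $s_i<s(\varepsilon)$, so $D_i\le2B_i$ and

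$$\gamma_i^2\ge\frac{\eta\tau}{8(s(\varepsilon)+1)}\ge\frac{K^2}{4\eta^2}\ge\frac{b_i^2}{M_i^2}. \qquad\blacksquare$$

For the rest of this section we set

$$\kappa=N^{9/8},\qquad H=50\sqrt\kappa,\qquad \xi=10^{-4},\qquad \bar m=\lfloor\kappa^{1/2+2\xi}\rfloor .$$

**DEFINITION 2:** A vector $v\in[0,H]^N$ is *fast up to* $N'\le N$ if $v_0+\dots+v_{N'-1}\le\kappa$, and this sum is still at least $\kappa^{1-6\xi}$ after its $\bar m$ largest terms are deleted.

For a fast vector we now find a function which becomes very large, but which is small whenever a step of size near $H$ is taken. The second property prevents it from offsetting the increase found in Proposition 2.

**PROPOSITION 7:** *Let $N$ be sufficiently large, and let $v$ be fast up to $N'$. Then there are a compact convex set $C\subset\mathbf R^N$ containing $0$ and a unit vector $u^0$ such that the iterates $u^{k+1}=u^k-v_k\nabla\varphi_C(u^k)$ satisfy*

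(i) *$\varphi_C(u^k)\le1/2$ whenever $v_k\ge H/2$,*

(ii) *$\varphi_C(u^k)\ge\kappa^4$ for some $k<N'$.*

*Proof:* Let $q=1.28$. Direct evaluation gives

$$G:=q+\log(1-\eta)-\log\Big(\frac1{q-1}+2\eta\Big)>0.005 .$$

Fix $\delta\in(0,1/5)$, with $1/\delta$ an integer, so small that

$$E:=5\delta\Big(q\log\frac e{5\delta}+\log\frac2\eta\Big)\le0.001 .$$

Put $K_1=\delta^{-2/\xi}$ and $K=2K_1(e/\delta)^q$. These are absolute constants.

We first choose a scale $\tau$. Let $v_{(1)}\ge\dots\ge v_{(N')}$ be the first $N'$ entries of $v$, sorted. Then $v_{(1)}\le\kappa$ and $v_{(\bar m)}\ge\kappa^{1-6\xi}/N\ge1$.

The integers $\lceil\kappa^{1/2+\xi}\rceil\delta^{-l}$ are at most $\bar m$ for $0\le l\le l_0$, for some integer $l_0\ge\xi\log\kappa/(2\log(1/\delta))$. The $l_0$ successive ratios of the corresponding sorted entries have product at most $\kappa$. So one of these integers, say $m_1$, satisfies

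$$\kappa^{1/2+\xi}\le m_1\le\bar m,\qquad v_{(\delta m_1)}\le K_1v_{(m_1)}. \tag{18}$$

Put $c_j=\min\{v_{(j)},v_{(m_1)}\}$. Let $m\le N'$ maximize $((m!)^qc_1\cdots c_m)^{1/m}$, call the maximum $A$, and set $\tau=Am^{-q}$. The maximized expression is strictly increasing up to $m_1$, so $m\ge m_1$. We have

$$\prod_{j\le k}c_j\le\prod_{j\le k}Aj^{-q}\quad(k\le N'),\qquad\text{with equality for }k=m. \tag{19}$$

It follows, by Stirling's formula and $k!\ge(k/e)^k$, that

$$c_m\ge\tau,\qquad\sum_{j\le m}\log\frac{c_j}\tau=qm-O(\log m),\qquad\prod_{j\le k}\frac{c_j}\tau\le\Big(\frac{em}k\Big)^{qk}. \tag{20}$$

In particular, $c_k\le\tau(em/k)^q=A(e/k)^q$. Summing over $k>\bar m$ and using Definition 2, we get $A\ge(q-1)e^{-q}\kappa^{1-6\xi}\bar m^{q-1}$. Since

$$1-6\xi+\frac{q-1}2-\frac{8q}9>0.001,$$

we conclude that $\tau\ge AN^{-q}\ge\tau_0(K)$ for large $N$.

By (19) we also have $\prod_{m<j\le k}c_j\le\prod_{m<j\le k}Aj^{-q}$ for every $k>m$. For nonincreasing nonnegative sequences, inequalities between all partial products imply the same inequalities between partial sums (Weyl's lemma, see [10]). Hence

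$$\sum_{j>m}v_{(j)}=\sum_{j>m}c_j\le\frac{m\tau}{q-1}. \tag{21}$$

Now mark the positions of the $m$ largest among the first $N'$ entries. Then all $b_i\ge\tau$, and $\sum s_i\le m\tau/(q-1)$ by (21). So at most $\delta m$ indices have $s_i>K\tau/2$. By (18) and (20),

$$v_{(\lceil\delta m\rceil)}\le K_1c_{\lceil\delta m\rceil}\le K\tau/2,$$

so at most $\delta m$ indices have $b_i>K\tau/2$. Thus at most $4\delta m+2\le5\delta m$ indices are not regular.

In (13), bound each $b_i$ below by the corresponding $c_j$. By the last inequality of (20), the indices which are not regular cause a loss of at most $Em$ in the sum of logarithms. Concavity of the logarithm gives

$$\sum_{i\le m}\log\frac{M_i}\tau\le m\log\Big(\frac1{q-1}+2\eta\Big).$$

Together with the equality in (20), this yields

$$\sum_{i\le m}\log\Gamma_i\ge(G-E)m-O(\log m)\ge\frac{\kappa^{1/2+\xi}}{400}. \tag{22}$$

Finally, we avoid the steps of size at least $H/2$. There are at most $\sqrt\kappa/25$ of them before $N'$, so all of these are marked. Delete their indices $i$. What remains consists of at most $\sqrt\kappa/10$ runs of consecutive integers. Delete also the first and last index of each run.

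At most $\sqrt\kappa$ indices have been deleted, and each has $\Gamma_i\le\kappa$. By (22), some run $i_1,\dots,i_2$ satisfies

$$\sum_{i_1<i<i_2}\log\Gamma_i\ge\kappa^\xi/50 .$$

Keep only the marks $k_{i_1},\dots,k_{i_2}$ and apply Proposition 6. The factors $\Gamma_i$ with $i_1<i<i_2$ are unchanged. The new first factor is at least $1/(4\kappa+4)$, and $D_{i_2}\le\kappa$. Thus Proposition 6 (ii) gives (ii) for large $N$. Every $k$ with $v_k\ge H/2$ lies before $k_{i_1}$ or after $k_{i_2}$, so Proposition 6 (i) gives (i). ∎

We can now prove statement (c).

**THEOREM 2:** *There is an absolute constant $N_0$ such that, for every $N\ge N_0$ and every continuous descent rule with horizon $N$, there are a dimension $n$, an admissible $f$ on $\mathbf R^n$ with a minimizer $x^*$, and a point $x^0\ne x^*$ for which*

$$f(x^N)-f^*\ge\frac{\|x^0-x^*\|^2}{39\,N^{9/8}}.$$

*In particular, this holds for the regularized method (2) with any parameters as in Proposition 4.*

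*Proof:* Consider iteration (1) for any $\varphi_C$, with $\|u^0\|\le1$ and stepsizes in $[0,H]$. By induction, $\|u^k\|\le(1+H)^k$, and changing each stepsize by at most $\Delta$ within $[0,H]$ changes $u^k$ by at most $k\Delta(1+H)^{k-1}$. Take $\Delta=1/(4N(1+H)^{2N})$. Then such a change alters each value $\varphi_C(u^k)$, $k\le N$, by at most $1/4$.

Take a finite triangulation of $[0,H]^N$ whose simplices have diameter at most $\Delta$. For each vertex $v$ which is fast up to some $N'$, choose $C_v$ and $u_v^0$ by Proposition 7, using the least such $N'$. For the other vertices take $C_v=\{0\}$ and $u_v^0=0$.

For $\beta\in[0,H]^N$, let $\omega_v=\omega_v(\beta)$ be its barycentric coordinates. They are continuous, they have sum $1$, and at most $N+1$ of them are nonzero. With $F$ as in (6), define

$$f_\beta\big(y,w,(u_v)_v\big)=F(y,w)+\sum_v\varphi_{\omega_vC_v}(u_v). \tag{23}$$

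Start $(y,w)$ as in Section 2, and start $u_v$ at $\omega_vu_v^0$. This is an admissible problem which depends continuously on $\beta$.

Under (1), the blocks of (23) evolve separately. The iterates of block $v$ are $\omega_v$ times those obtained for $\varphi_{C_v}$ from $u_v^0$ with the same stepsizes, and its values are multiplied by $\omega_v^2$.

The gradient does not vanish during the first $N$ steps. Indeed, $w_j^k$ is the value at $\nu_j$ of a nonzero polynomial of degree at most $k<J$. Hence the stepsizes $\alpha_k(\beta)$ given by the rule are continuous in $\beta$. By Brouwer's theorem there is a $\beta$ with

$$\beta_k=\min\{\alpha_k(\beta),H\}\qquad(0\le k<N).$$

Fix this $\beta$, put $f=f_\beta$, and write $F_k=F(y^k,w^k)$. By (4) and (7),

$$F_k\le f(x^k)\le f(x^0)\le\mu J+\tfrac12\le2\mu J. \tag{24}$$

We claim that $t_N\le\kappa/4$. Otherwise, let $N'\le N$ be the first index with $t_{N'}>\kappa/4$.

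Suppose that $\alpha_k\ge H$ for some $k<N'$, and take the first such $k$. Then $\beta_k=H$, and $\alpha_i=\beta_i$ for $i<k$. Every vertex with $\omega_v>0$ has $v_k\ge H/2$. By Proposition 7 (i) and the choice of $\Delta$, the sum in (23) is at most $3/4$ at iteration $k$. Proposition 2 now gives

$$f(x^{k+1})\ge F_{k+1}\ge F_k+1>f(x^k),$$

contrary to (4). Therefore $\alpha_k=\beta_k<H$ for all $k<N'$, and $t_{N'}\le\kappa/4+H$.

Let $r$ be the sum of these stepsizes after the $\bar m$ largest are deleted. Suppose that $r<2\kappa^{1-6\xi}$. Take $\sigma=\kappa^{1/2-5\xi}$, and let $I$ consist of the deleted indices together with all $k<N'$ such that $\alpha_k>\sigma$. Then $|I|\le\bar m+r/\sigma\le2\bar m$, and Proposition 3 gives

$$\frac{\kappa/4-r}{50\sqrt\kappa}\le2\log\kappa+2\kappa^{1/2-\xi}+12\kappa^{1/2-\xi/2}.$$

This is false for large $\kappa$. So $r\ge2\kappa^{1-6\xi}$. Since $N\Delta\le1$, every vertex with $\omega_v>0$ is fast up to $N'$.

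One such vertex has $\omega_v\ge1/(N+1)$. By Proposition 7 (ii) and the choice of $\Delta$, some $k<N'$ satisfies

$$f(x^k)\ge\frac{\kappa^4-1/4}{(N+1)^2}>10\kappa\ge2\mu J,$$

contrary to (24). This proves the claim.

Proposition 1 now gives $f(x^N)-f^*\ge\mu J/13$. The minimizer of $F$, completed by $u_v=0$, is a minimizer $x^*$ of $f$, and $\|x^0-x^*\|^2\le2J+1\le3J$. Since $\mu=N^{-9/8}$, the result follows. ∎

## 4. FINAL REMARKS

The function (6) is difficult only because of the line search. Take $H=50\sqrt\kappa$ and disregard (4). The step $\alpha_0=\kappa$ sends $y$ to $0$, and the step $\alpha_1=1/(\mu+1/2)$ then sends it exactly to $y^*$. Chebyshev stepsizes for $[a,1]$ reduce the remaining relative error to $\epsilon$ in $O(\kappa^{1/4}\log(\kappa/\epsilon))$ iterations. On the same function, every monotone sequence needs order $\kappa^{3/4}$ iterations to gain a factor larger than $13$.

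For the method of [7], the conclusion is that no choice of the $\lambda_k$ gives the rate of the accelerated methods, and no continuous choice gives the silver rate. These are statements about the worst case. The functions depend on $N$, and both $N_0$ and the dimension in Theorem 2 are very large. They do not exclude gains on quadratic functions, in fixed dimension, or in practice.

We have not shown that our exponents are optimal. Both monotone bounds have the form $2q/(1+q)$: Theorem 1 corresponds to the Chebyshev value $q=2$, and Theorem 2 to $q=9/7$. The value $q=p$ would give $1.119\ldots$, which is the exponent attained in [17] by a single predetermined schedule at all stopping times. It is a natural candidate for the best exponent of continuous descent rules.

Discontinuous rules, such as backtracking, are covered only by Theorem 1. Since $p<4/3$, our results leave open whether one of them can attain the silver rate while satisfying (4).
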